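# Learning decision trees from arbitrary distributions with diverse noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai, Samorodnitsky and Teng asked whether the smoothed analysis of learning extends beyond product distributions. We give a model in which it extends to every distribution on the hypercube. An adversary chooses a decision tree and an arbitrary distribution. Each example is then exposed to a small constant amount of noise before it is labeled. The noise has slight random biases, drawn once for all examples, and a rate that is drawn uniformly from a fixed interval for each example. Both are hidden from the learner.

We show that polynomial-size decision trees of any depth are PAC-learnable over the resulting distribution in polynomial time, from random examples alone. Trees of depth $O(\log n)$ are identified exactly. The algorithm gives its examples signed weights, which extrapolate the noise rate from near 0 to near 1. The analysis needs the rate to vary, and does not cover noise of a fixed rate.

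## 1 Introduction

In Valiant's PAC model [14], a learner sees labeled examples from an unknown distribution and must predict the labels of new ones. For decision trees with $s$ leaves on $n$ bits, the best known running time is still the $n^{O(\log s)}$ of Ehrenfeucht and Haussler [8]. Vardi [15] recently showed that polynomial time is impossible if learning with errors is subexponentially hard, even for functions of $\log n$ bits.

Smoothed analysis [13] asks whether such hardness survives a small perturbation of the input. Kalai and Teng [10] and Kalai, Samorodnitsky and Teng [9] showed that trees are learnable in polynomial time over a product distribution whose biases are slightly randomized. In a second model, called *learning from diversity*, [9] learned $O(\log n)$-depth trees when the bits share a hidden bias that varies between examples. Both papers end by asking about general distributions.

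Later work has allowed structured dependence. Chandrasekaran and Klivans [5] learn $O(\log n)$-juntas over Markov random fields with sparse dependency graphs and smoothed external fields. Chandrasekaran, Gaitonde, Moitra and Vasilyan [4] extend the low-degree algorithm to high-temperature graphical models. Awasthi, Feldman and Kanade [2] learn log-depth trees over locally smooth distributions, using local membership queries.

We use no queries and assume nothing about the underlying distribution. Instead, we put both ideas of [9], random biases and diversity, into the perturbation.

### 1.1 Diverse noise

Fix a constant $c\in(0,1/4]$, as small as desired. An adversary chooses a target $f$ and a distribution $\mathcal D$ on $\{-1,1\}^n$. A vector $\mu$ is then drawn uniformly from $[-c,c]^n$. Each example is generated independently as follows.

1. Draw $z\sim\mathcal D$ and, independently, a *rate* $t$ uniformly from $[c,2c]$.
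2. Independently for each $i$, set $x_i=z_i$ with probability $1-t$. Otherwise let $x_i$ be a fresh bit of mean $\mu_i$.
3. Output $(x,f(x))$.

Write $\mathcal P_\mu$ for the law of $x$. Each bit of $z$ changes with probability at most $2c$. One may picture an imperfectly calibrated instrument whose readings vary in quality. The learner sees only samples from this one distribution. It knows $c$, $n$ and the size and accuracy parameters, but not $\mathcal D$, $\mu$, $z$ or $t$.

**Theorem 1.** *For every constant $c\in(0,1/4]$ there is an algorithm with the following guarantee. Let $n,s\ge1$ and $\epsilon,\delta\in(0,1)$ satisfy $s/(\epsilon\delta)\le\exp(n^{1/10})$. Let $\mathcal D$ be any distribution, and let $f:\{-1,1\}^n\to\{-1,1\}$ be any decision tree with $s$ leaves. The algorithm runs in time $\mathrm{poly}(ns/(\epsilon\delta))$. With probability at least $1-\delta$ over $\mu$ and the examples, it outputs $h$ with $\Pr_{x\sim\mathcal P_\mu}[h(x)\ne f(x)]\le\epsilon$.*

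The degree of the polynomial depends on $c$. To our knowledge, the best published bound that applies to this model is the distribution-free bound of [8].

The proof covers more than trees. Call $f$ an *$s$-term function* if $f=\sum_{l=1}^s a_lC_l$, where $|a_l|\le1$ and each $C_l$ is the $0/1$ indicator of a conjunction of any length. We allow random labels $y\in[-1,1]$ whose law depends only on $x$, with $\mathrm E[y\mid x]=f(x)$. This includes disjoint DNFs, averages of trees, and trees with random classification noise. For such targets the algorithm achieves mean squared error $\epsilon$ with respect to $f$.

The main step finds the heavy coefficients $\hat f(T)$ of the ordinary Fourier expansion, which is defined over the uniform distribution. Kushilevitz and Mansour [11] use membership queries for this task.

**Theorem 2.** *Fix constants $c\in(0,1/4]$ and $K_0$. Let $\tau,\delta\in(0,1)$ satisfy $\ln(s/(\tau\delta))\le K_0n^{1/10}$. There is a $\mathrm{poly}(ns/(\tau\delta))$-time algorithm that, for any $\mathcal D$ and any $s$-term function $f$, takes labeled examples from $\mathcal P_\mu$ and outputs a list of sets. With probability at least $1-\delta$ over $\mu$ and the examples, the list contains every $T$ with $|\hat f(T)|\ge\tau$.*

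For shallow trees, the result also holds on the unperturbed distribution, because the target is recovered exactly.

**Corollary 3.** *In the model above, let $f$ be a $\{-1,1\}$-valued tree of depth $k$, with noiseless labels and $2^k/\delta\le\exp(n^{1/10})$. In time $\mathrm{poly}(n2^k/\delta)$ one can find, with probability at least $1-\delta$, a polynomial equal to $f$ on all of $\{-1,1\}^n$.*

If $\mu$ were fixed at 0, the model would contain the uniform distribution, where polynomial-time learning is a well-known open problem. Kalai and Teng [10] proposed a related model in which each bit has two independent random flip probabilities that are the same for all examples. We do not settle their question in that exact form.

### 1.2 Overview of the approach

Over a smoothed product distribution, the algorithm of [9, 10] grows sets one variable at a time. It keeps those whose centered monomial correlates with the label. Randomness of the biases ensures that the needed sets are kept, and Parseval's identity ensures that few others are. The second property fails for general distributions. A single latent bit can make every short monomial correlate with the label.

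**Extrapolating the noise.** Given $z$ and $t$, the bits of $x$ are independent with mean vector
$$m(t)=(1-t)z+t\mu .$$
So the conditional mean of a function $F$ is $F(m(t))$, the value of its multilinear extension. At $t=1$ the adversary has disappeared. If $F$ is a sum of few conjunctions, then $F(m(t))$ is bounded on a fixed complex disc in $t$, however long the conjunctions are. Its value at $t=1$ can therefore be estimated from its values at small $t$, at polynomial cost.

Interpolation across biases appears in Arpe and Mossel [1] and in [9]. Extrapolation toward *zero* noise is the SIMEX method of Cook and Stefanski [6]. Related uses of analytic continuation occur in population recovery [12] and in Barvinok's interpolation method [3].

**The rate is hidden.** Since $\mu$ is random, it is nearly orthogonal to almost every $z$, and the projection of $x$ on $\mu$ reveals roughly what $t$ was. But the error is of order $n^{-1/2}$ at best, and it depends on $z$. Extrapolation amplifies errors by a large power of $s$, so we cannot simply treat the estimate as correct.

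Instead we follow the error through the extrapolation. Lemma 5 shows that a suitably weighted mean of $F$ is, to any inverse-polynomial accuracy, a bounded complex combination of values $F(m)$ with $\|m-\mu\|_\infty=O(n^{-1/5})$. The error thus moves the point of evaluation slightly, rather than adding to the value.

**Living with the remaining error.** We run greedy feature construction on the weighted data. Each variable of a set that lies outside a term of $f$ reduces that term's contribution by a factor $n^{-\Omega(1)}$. This pays for the $n$ choices of the variable, so only polynomially many sets survive. Conversely, every heavy set lies in a *stable* set, on which the corresponding derivative of $f$ is nearly constant around $\mu$. Randomness of $\mu$ then makes all of its subsets survive.

### 1.3 Organization

Section 2 constructs the weights. Section 3 proves Theorem 2, and Section 4 derives Theorem 1 and Corollary 3. The two lemmas of Section 2 are proved in the appendices.

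### 1.4 Preliminaries

Let $x_T=\prod_{i\in T}x_i$. We identify a function $F$ on $\{-1,1\}^n$ with the polynomial $\sum_T\hat F(T)x_T$, which may be evaluated at complex points. The norm $\|\hat F\|_1=\sum_T|\hat F(T)|$ is submultiplicative under products of functions on the cube. It bounds $|F(m)|$ whenever all $|m_i|\le1$. A conjunction has norm 1, so an $s$-term function has norm at most $s$. Let $Q_l$ be the set of variables of $C_l$.

For $m\in\mathbb C^n$, put $\Pi_m(x)=\prod_i(1+m_ix_i)/2$. Then $\sum_x\Pi_m(x)F(x)=F(m)$. Given $z$ and $t$, the law of $x$ is $\Pi_{m(t)}$, and each bit takes each value with probability at least $t(1-c)/2\ge c/3$. Unless indicated otherwise, $\mathrm E$ is over one example and its hidden $z,t$, with $\mu$ fixed.

Let $\partial_V$ be the mixed partial derivative in the variables of $V$, and let $\bar f(V)=(\partial_Vf)(\mu)$. Taylor's formula gives
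$$(\partial_Vf)(m)=\sum_{V'\supseteq V}\bar f(V')\prod_{i\in V'\setminus V}(m_i-\mu_i).\tag{1}$$

Throughout, set
$$\kappa=c/100,\qquad \Delta=n^{-1/5},\qquad \rho=3\Delta,\qquad n'=\lceil n^{4/5}\rceil .$$
Implicit constants may depend on $c$ and $K_0$. We assume that $n$ exceeds a constant depending on these two. For smaller $n$, Theorem 2 holds by listing all sets. The real numbers used by the algorithms are needed only to polynomially many bits, and we ignore rounding.

## 2 Extrapolating to pure noise

We first need a linear function that roughly measures the rate. Fix $R\subseteq[n]$ with $|R|=n'$.

**Definition 1.** A *gauge on $R$* is a vector $g\in\mathbb R^n$ supported on $R$ with $\|g\|_\infty\le4/(cn')$. It is *good* if
$$|\langle g,\mu\rangle-1|\le\Delta\qquad\text{and}\qquad\Pr_{z\sim\mathcal D}\big[|\langle g,z\rangle|>\kappa\big]\le e^{-\sqrt n}.$$

**Lemma 4.** *Let $\delta'\in(0,1/2)$. From the coordinates in $R$ of $O(\log(1/\delta'))$ examples, one can compute in polynomial time a list of $O(n\log(1/\delta'))$ gauges on $R$. With probability at least $1-\delta'-e^{-\sqrt n}$ over $\mu$ and these examples, one of them is good.*

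The proof is in Appendix B.

Next we turn a gauge into a weight. Let $\Omega=\{u\in\mathbb C:|u-4/5|\le4/5-c\}$. This is the disc with diameter $[c,c']$, where $c'=8/5-c$. Define a Möbius map $u=\varphi(\zeta)$ from the closed unit disc onto $\Omega$ by
$$\frac{u-c}{c'-u}=\frac{c/4}{c'-5c/4}\cdot\frac{1+\zeta}{1-\zeta}.$$
It is increasing on $[-1,1]$ and maps $[0,1/2]$ into $[5c/4,7c/4]$. Hence $\zeta_*=\varphi^{-1}(1)$ is a constant in $(1/2,1)$.

> **Algorithm Weight.**
> Input: a gauge $g$ and an accuracy $\eta\in(0,1)$.
>
> 1. Let $J=\lceil C\ln(n/\eta)\rceil$, for a sufficiently large constant $C=C(c)$. Let $\lambda=(J+2)/\Delta$.
> 2. Let $K$ be the density of the sum of $J+2$ independent variables uniform on $[-1/\lambda,1/\lambda]$.
> 3. For $l=0,\dots,J$, let $\zeta_l=l/(2J)$, $\;u_l=\varphi(\zeta_l)$ and $\gamma_l=\prod_{l'\ne l}\frac{\zeta_*-\zeta_{l'}}{\zeta_l-\zeta_{l'}}$.
> 4. Output the function $w(x)=c\sum_{l=0}^J\gamma_l\,K(\langle g,x\rangle-u_l)$.

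The function $K$ is an explicit piecewise polynomial bounded by $\lambda$. Also
$$\sum_l|\gamma_l|\le\sum_l\frac{(2J)^J}{l!\,(J-l)!}\le(4e)^J .$$
So $w$ is efficiently computable, depends only on the bits in $R$, and satisfies $\|w\|_\infty\le\lambda(4e)^J=\mathrm{poly}(n/\eta)$.

**Lemma 5.** *Fix $\mu\in[-c,c]^n$ and a good gauge $g$, and suppose $\ln(1/\eta)=O(n^{1/10})$. There is a complex measure $\nu$ on pairs $(t,m)\in\mathbb C\times\mathbb C^n$ such that:*

*(a) on its support, $|t-1|\le\rho$ and $\|m-\mu\|_\infty\le\rho$;*

*(b) its total variation is at most 10, and $|\int d\nu-1|\le1/10$;*

*(c) for every $F:\{-1,1\}^n\to\mathbb R$ and every integer $k\ge0$,*
$$\Big|\mathrm E\big[w(x)\,t^kF(x)\big]-\int t^kF(m)\,d\nu\Big|\le\eta\,2^k\|\hat F\|_1 .$$

The proof is in Appendix A. Note that the degree of $F$ is unrestricted.

## 3 Finding the heavy coefficients

We use the following parameters:
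$$d=\Big\lceil8\ln\frac{4s}\tau\Big\rceil,\qquad\tau_1=\frac{\tau}{4s2^d},\qquad r=\Big(\frac{\delta}{4(d+1)s(8/\sqrt c)^d}\Big)^4,$$
$$\theta=\frac{r\tau_1}{2^{d+2}},\qquad\eta=\frac{\theta}{4ns2^d},\qquad M=2s\Big(\frac{40s}\theta\Big)^{12}.$$
The quantities $2^d$, $1/\theta$, $1/\eta$ and $M$ are polynomial in $ns/(\tau\delta)$. In particular $d$ and $\ln(1/\eta)$ are $O(n^{1/10})$.

Let $\mathcal V$ consist of all subsets of those $Q_l$ with $|Q_l|\le d$. This family does not depend on $\mu$, and $|\mathcal V|\le s2^d$.

Given a gauge on $R$ with weight $w$, define, for $i\notin R$ and $S\subseteq[n]\setminus R$,
$$\hat\mu_i=\frac{\mathrm E[wx_i]}{\mathrm E[w]},\qquad\Gamma(S)=\mathrm E\Big[w\,y\prod_{i\in S}(x_i-\hat\mu_i)\Big].$$
Here $y$ may be replaced by $f(x)$. Let $\tilde\Gamma(S)$ be the same expression with every expectation replaced by a sample average.

> **Algorithm Weighted feature construction.**
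>
> 1. Choose disjoint sets $R_0,\dots,R_d$ of size $n'$. Apply Lemma 4 to each, with $\delta'=\delta/(8(d+1))$.
> 2. Draw a fresh sample of sufficiently large polynomial size.
> 3. For each $R\in\{R_0,\dots,R_d\}$ and each listed gauge $g$ on $R$:
>    - (a) Let $w=\text{Weight}(g,\eta)$. Skip $g$ if the sample average of $w$ is below $1/2$.
>    - (b) Let $\mathcal S_0=\{\varnothing\}$. For $k=1,\dots,d$, let
>      $$\mathcal S_k=\big\{S\cup\{i\}: S\in\mathcal S_{k-1},\ i\notin R\cup S,\ |\tilde\Gamma(S\cup\{i\})|\ge\theta\big\}.$$
>      Abandon $g$ if $|\mathcal S_k|>M$.
> 4. Output all sets found for the remaining gauges.

Step 3(b) is the greedy search of [9, 10]. Step 1 is possible because $(d+1)n'=O(n^{9/10})$.

For a good gauge, apply Lemma 5 to $F=1$ with $k=0,1$, and to $F=x_i-\mu_i$ with $k=0$. Since $\eta\le1/n$, we get
$$\mathrm E[w]\ge0.8,\qquad\bar t:=\frac{\mathrm E[wt]}{\mathrm E[w]}\ge\frac12,\qquad|\hat\mu_i-\mu_i|\le14\rho .\tag{2}$$

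### 3.1 Few sets survive

**Lemma 6.** *For a good gauge, at most $M$ sets $S$ with $|S|\le d$ have $|\Gamma(S)|\ge\theta/2$.*

*Proof.* The function $F=f\cdot\prod_{i\in S}(x_i-\hat\mu_i)$ has $\|\hat F\|_1\le s2^d$. By Lemma 5, $\Gamma(S)$ is within $\theta/4$ of $\int F(m)\,d\nu$.

Write $C_l=\prod_{i\in Q_l}(1+\sigma_ix_i)/2$ with signs $\sigma_i$. On the cube, $C_l\cdot\prod_{i\in S}(x_i-\hat\mu_i)$ is a product of affine functions of distinct variables. On the support of $\nu$, these factors are bounded as follows.

- For $i\in Q_l\setminus S$, the factor is $(1+\sigma_im_i)/2$, of modulus at most $0.65$.
- For $i\in Q_l\cap S$, it is $(\sigma_i-\hat\mu_i)(1+\sigma_im_i)/2$, of modulus at most $1.3\cdot0.65<7/8$.
- For $i\in S\setminus Q_l$, it is $m_i-\hat\mu_i$, of modulus at most $15\rho\le n^{-1/6}$.

Hence
$$|\Gamma(S)|\le\frac\theta4+10\sum_l(7/8)^{|Q_l|}\,n^{-|S\setminus Q_l|/6}.$$
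Let $B=40s/\theta$. If $|\Gamma(S)|\ge\theta/2$, then some summand is at least $1/B$. For that $l$, we have $2^{|Q_l|}\le B^6$ and $n^{|S\setminus Q_l|}\le B^6$. There are $s$ choices of $l$, at most $B^6$ choices of $S\cap Q_l$, and at most $2B^6$ choices of $S\setminus Q_l$. ∎

### 3.2 Heavy sets lie in stable sets

Call $V$ *stable* if
$$\sum_{V'\supsetneq V}|\bar f(V')|\,\rho^{|V'\setminus V|}\le\frac{|\bar f(V)|}{100}.$$
By (1), this implies $|(\partial_Vf)(m)-\bar f(V)|\le|\bar f(V)|/100$ whenever $\|m-\mu\|_\infty\le\rho$.

**Lemma 7.** *For every $\mu\in[-c,c]^n$ and every $T$ with $|\hat f(T)|\ge\tau$, there is a stable $V\in\mathcal V$ with $V\supseteq T$ and $|\bar f(V)|\ge\tau_1$.*

*Proof.* Let $G(\sigma)=\sum_{V\supseteq T}|\bar f(V)|\sigma^{|V\setminus T|}$. Since $\hat f(T)=(\partial_Tf)(0)$ and $|\mu_i|\le1/4$, equation (1) gives $G(1/4)\ge\tau$.

We have $|(\partial_VC_l)(\mu)|\le2^{-|V|}(5/8)^{|Q_l\setminus V|}$ for $V\subseteq Q_l$, and this derivative vanishes for other $V$. So for $0\le\sigma\le1/2$,
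$$\sum_{V\supseteq T}|(\partial_VC_l)(\mu)|\,\sigma^{|V\setminus T|}\le(7/8)^{|Q_l|}.\tag{3}$$
In particular $G(1/2)\le s$.

At least $1/(8\rho)$ consecutive steps of length $\rho$ fit in $[1/4,1/2]$. For one of them,
$$G(\sigma+\rho)\le(s/\tau)^{8\rho}G(\sigma)\le(1+1/200)\,G(\sigma),$$
because $\rho\ln(s/\tau)=O(n^{-1/10})$. The binomial theorem gives
$$G(\sigma+\rho)-G(\sigma)=\sum_{V\supseteq T}\sigma^{|V\setminus T|}\sum_{V'\supsetneq V}|\bar f(V')|\rho^{|V'\setminus V|}.$$
It follows that unstable sets contribute at most half of $G(\sigma)$. Stable sets therefore contribute at least $\tau/2$. By (3), sets outside $\mathcal V$ contribute at most $s(7/8)^d\le\tau/4$. So some stable $V\in\mathcal V$ contributes at least $\tau/(4|\mathcal V|)\ge\tau_1$. ∎

### 3.3 Subsets of stable sets survive

We need a version of the continuous Schwartz–Zippel lemma of [9] that allows squares. As there, the proof uses a negative moment.

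**Lemma 8.** *Let $P$ be a polynomial in $k$ variables, of degree at most $e_i\in\{1,2\}$ in the $i$th. Let $\Lambda$ be its coefficient on $\prod_i\mu_i^{e_i}$. For $\mu$ uniform on $[-c,c]^k$ and any $r>0$,*
$$\Pr\big[|P(\mu)|<r|\Lambda|\big]\le r^{1/4}(2/\sqrt c)^k .$$

*Proof.* Assume $\Lambda\ne0$. For any complex $a$, we have $\mathrm E|\mu_k-a|^{-1/2}\le2/\sqrt c$. By factoring and Cauchy–Schwarz, every monic polynomial $q$ of degree 1 or 2 satisfies $\mathrm E|q(\mu_k)|^{-1/4}\le2/\sqrt c$.

Let $P'$ be the coefficient of $\mu_k^{e_k}$ in $P$. It is a polynomial of the same kind in $k-1$ variables, and is nonzero almost everywhere. Integrating over $\mu_k$ gives $\mathrm E|P|^{-1/4}\le(2/\sqrt c)\,\mathrm E|P'|^{-1/4}$. By induction, $\mathrm E|P|^{-1/4}\le(2/\sqrt c)^k|\Lambda|^{-1/4}$. Markov's inequality finishes the proof. ∎

**Lemma 9.** *Fix the coordinates of $\mu$ in $R$ and a good gauge on $R$. With probability at least $1-\delta/(4(d+1))$ over the other coordinates of $\mu$, the following holds. For every stable $V\in\mathcal V$ disjoint from $R$ with $|\bar f(V)|\ge\tau_1$, every $S\subseteq V$ has $|\Gamma(S)|\ge2\theta$.*

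*Proof.* First take any $V\in\mathcal V$ disjoint from $R$, stable or not, and any $S\subseteq V$. Fix $\mu$ outside $V$. This fixes the joint law of $z$, $t$ and the bits outside $V$. For $i\in V$, conditional independence gives
$$\hat\mu_i=\frac{\mathrm E[w(1-t)z_i]}{\mathrm E[w]}+\bar t\mu_i ,$$
where neither the first term nor $\bar t$ depends on the coordinates of $\mu$ in $V$.

In the definition of $\Gamma(S)$, average over the bits of $V$ one at a time, with $z,t$ and the other bits fixed. The bit $x_i$ has mean $m_i=(1-t)z_i+t\mu_i$.

- For $i\in V\setminus S$, averaging sends $F_0+x_iF_1$ to $F_0+m_iF_1$. This is affine in $\mu_i$, with leading coefficient $tF_1$.
- For $i\in S$, we first multiply by $x_i-\hat\mu_i$, and obtain $(m_i-\hat\mu_i)F_0+(1-\hat\mu_im_i)F_1$. This is quadratic in $\mu_i$, with leading coefficient $-\bar t\,tF_1$.

Thus $\Gamma(S)$ is a polynomial in $(\mu_i)_{i\in V}$ as in Lemma 8, with top coefficient
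$$\Lambda_{S,V}=(-\bar t)^{|S|}\,\mathrm E\big[w\,t^{|V|}\,\partial_Vf\big].$$
There are at most $s4^d$ pairs $(S,V)$. By Lemma 8 and the choice of $r$, all of them satisfy $|\Gamma(S)|\ge r|\Lambda_{S,V}|$ with the stated probability.

Now suppose that $V$ is stable and $|\bar f(V)|\ge\tau_1$. Since $d\rho=o(1)$, on the support of $\nu$ we have
$$\big|t^{|V|}(\partial_Vf)(m)-\bar f(V)\big|\le|\bar f(V)|/50.$$
The Fourier norm of $\partial_Vf$ is at most $s$, so Lemma 5 gives
$$\big|\mathrm E[w\,t^{|V|}\partial_Vf]\big|\ge(0.9-0.2)|\bar f(V)|-\eta2^ds\ge\tau_1/2 .$$
By (2), $|\Gamma(S)|\ge r2^{-d}\tau_1/2=2\theta$. ∎

### 3.4 Proof of Theorem 2

With probability at least $1-\delta/4$, the list for each $R_j$ contains a good gauge. Consider the first good gauge in each list. For a given $R=R_j$, its existence and identity depend only on the coordinates in $R$ of $\mu$ and of the examples in Step 1. Conditioned on these, the rest of $\mu$ is still uniform. So the conclusion of Lemma 9 holds for all $d+1$ gauges, except with probability $\delta/4$.

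Next we bound the sampling error. We have
$$\Gamma(S)=\sum_{T\subseteq S}\mathrm E[wyx_T]\prod_{i\in S\setminus T}(-\hat\mu_i).$$
Suppose that $\mathrm E[w]$, all $\mathrm E[wx_i]$, and all $\mathrm E[wyx_T]$ with $|T|\le d$ are estimated within a sufficiently small $\iota$. By (2), each $\tilde\Gamma(S)$ is then within $O(d2^d\|w\|_\infty\iota)$ of $\Gamma(S)$. An inverse-polynomial $\iota$ makes this at most $\theta/2$. There are $n^{O(d)}$ moments, so by Hoeffding's inequality a polynomial sample achieves this for all $d+1$ gauges, except with probability $\delta/4$.

Assume that none of these failures occurs. By (2) and Lemma 6, none of the $d+1$ gauges is skipped or abandoned. Let $|\hat f(T)|\ge\tau$, and take $V\supseteq T$ from Lemma 7. Since $|V|\le d$, it is disjoint from some $R_j$. For the gauge on $R_j$, every subset of $V$ passes the test in Step 3(b). Hence $T$ is output.

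Every gauge, good or not, leads to at most $dnM$ evaluations of $\tilde\Gamma$. So the running time is polynomial. ∎

## 4 Learning from heavy coefficients

The heavy coefficients are defined over the uniform distribution, but they also approximate $f$ over $\mathcal P_\mu$.

**Lemma 10.** *Let $f$ be an $s$-term function and $p=\sum_{T:|\hat f(T)|\ge\tau}\hat f(T)x_T$. For every integer $k\ge0$,*
$$\mathrm E[(f-p)^2]^{1/2}\le s2^k\tau+s(1-c/3)^{k/2}.$$

*Proof.* At most $s2^k$ of the sets omitted from $p$ lie in some $Q_l$ with $|Q_l|\le k$. Together they contribute at most $s2^k\tau$ at every point.

Let $\mathcal R$ be the family of the other omitted sets. Its contribution is $\sum_{l:|Q_l|>k}a_lq_l$, where $q_l=\sum_{T\in\mathcal R}\hat C_l(T)x_T$. The function $q_l$ depends only on the bits in $Q_l$, and Parseval's identity gives
$$\sum_{x\in\{-1,1\}^{Q_l}}q_l(x)^2\le\sum_{x\in\{-1,1\}^{Q_l}}C_l(x)^2=1.$$
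Each setting of these bits has probability at most $(1-c/3)^{|Q_l|}$ under $\mathcal P_\mu$. Thus $\mathrm E[q_l^2]\le(1-c/3)^k$, and the triangle inequality completes the proof. ∎

*Proof of Theorem 1.* We prove the mean squared error bound for any $s$-term function. Take $k=\lceil(6/c)\ln(4s/\epsilon)\rceil$ and $\tau=\epsilon/(4s2^k)$. The polynomial $p$ of Lemma 10 has $\mathrm E[(f-p)^2]\le\epsilon/4$ and $\|\hat p\|_1\le s$. Theorem 2 applies with $K_0$ depending only on $c$. With probability $1-\delta/2$, it gives a list $\mathcal L$ containing the support of $p$.

Draw a fresh sample. Minimize the empirical value of $\mathrm E[q^2-2qy]$, to within $\epsilon/4$, over polynomials $q$ supported on $\mathcal L$ with $\|\hat q\|_1\le s$. This is a convex quadratic program of polynomial size.

With probability $1-\delta/2$, a polynomial sample estimates all $\mathrm E[x_Tx_{T'}]$ and $\mathrm E[yx_T]$, for $T,T'\in\mathcal L$, within $\epsilon/(12s^2)$. The objective is then accurate within $\epsilon/4$ on the whole feasible set. Its true value is $\mathrm E[(q-f)^2]-\mathrm E[f^2]$, and $p$ is feasible. So the output satisfies $\mathrm E[(q-f)^2]\le\epsilon$.

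If $f$ is $\{-1,1\}$-valued, then $(q-f)^2\ge1$ wherever $h=\operatorname{sign}(q)$ errs. Hence $h$ has error at most $\epsilon$. ∎

*Proof of Corollary 3.* Every nonzero coefficient of $f$ has degree at most $k$ and magnitude at least $2^{-k}$. Apply Theorem 2 with $s=2^k$, $\tau=2^{-k-1}$ and failure probability $\delta/2$. Let $\mathcal L$ be the listed sets of size at most $k$. Each fresh example gives a linear equation on the coefficients indexed by $\mathcal L$, and $f$ satisfies all these equations.

A nonzero multilinear polynomial of degree at most $k$ is nonzero with probability at least $(c/3)^k$ under $\mathcal P_\mu$. Indeed, choose a monomial of maximum degree, and condition on $z$, $t$ and the bits outside it. Some setting of the remaining bits makes the polynomial nonzero.

So, as long as the solution is not unique, each example raises the rank of the system with probability at least $(c/3)^k$. After $O((3/c)^k(|\mathcal L|+\log(2/\delta)))$ examples, $f$ is the only solution with probability $1-\delta/2$. ∎

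## 5 Conclusions

Decision trees can be learned in polynomial time whatever the dependence among the original attributes, provided the examples carry a little randomly biased noise at a uniformly varying rate. The two kinds of randomness have different roles. The biases make the rate roughly observable and create paths to the heavy coefficients. The varying rate lets the learner cancel nearly all of the dependence.

The proof uses both that the rate has a uniform density and that it is shared by the bits of an example. It would be interesting to relax either condition, and especially to decide whether polynomial time is possible at a fixed rate, as asked in [10].

## A Proof of Lemma 5

By scaling, assume $\|\hat F\|_1=1$. The measure we construct will not depend on $F$ or $k$.

Put $U=\langle g,x\rangle$ and $\Xi=c\sqrt{n'}/4$. Then $\Xi|g_i|\le1/\sqrt{n'}$ and $\sum_i(\Xi g_i)^2\le1$. Since $J=O(n^{1/10})$, we have $\lambda=O(n^{3/10})$ and $\lambda/\Xi=O(n^{-1/10})$.

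The density $K$ is supported on $[-\Delta,\Delta]$ and has $J$ continuous derivatives. The derivative of each uniform density in its definition is a signed measure of total variation $\lambda$. Therefore
$$\|K^{(j)}\|_1\le\lambda^j,\qquad\|K^{(j)}\|_\infty\le\lambda^{j+1}\qquad(0\le j\le J).\tag{4}$$

Call $z$ *typical* if $|\langle g,z\rangle|\le\kappa$. Atypical $z$ contribute at most $e^{-\sqrt n}\|w\|_\infty\le\eta/3$ to $\mathrm E[wt^kF]$.

Fix a typical $z$, and let $\alpha=\langle g,z\rangle$ and $\beta=\langle g,\mu\rangle-\alpha$. Then $|\beta-1|\le2\kappa$, and the mean of $U$ at rate $t$ is $\alpha+\beta t$. Since $t$ has density $1/c$,
$$\mathrm E[wt^kF\mid z]=\sum_l\gamma_l\int_c^{2c}t^k\sum_x\Pi_{m(t)}(x)\,K(U-u_l)\,F(x)\,dt.\tag{5}$$

**Part (a): each integral is close to the value of one polynomial.** Define
$$M_j(t)=\frac1{j!}\sum_x\Pi_{m(t)}(x)\,(U-\alpha-\beta t)^jF(x),$$
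which is a polynomial in $t$. For complex $u$, let
$$H(u)=\frac1\beta\sum_{j<J}\int_{-\Delta}^{\Delta}K^{(j)}(\omega)\,t^kM_j(t)\,d\omega,\qquad\text{where } t=\frac{u+\omega-\alpha}\beta .\tag{6}$$
This is a polynomial in $u$. For $u\in\Omega$, the values of $t$ in (6) satisfy
$$|t-u|\le\frac{\Delta+\kappa+2\kappa|u|}\beta\le6\kappa .\tag{7}$$
In particular, for $u=u_l$ they lie in $(c,2c)$.

In the $l$th integral of (5), expand $K(U-u_l)$ about $\alpha+\beta t-u_l$. After the substitution $\omega=\alpha+\beta t-u_l$, the terms of order less than $J$ give exactly $H(u_l)$.

For real $t\in[c,2c]$, Hoeffding's lemma gives $\mathrm E[e^{\pm\Xi(U-\alpha-\beta t)}\mid z,t]\le e^{1/2}$. Hence
$$\frac1{J!}\,\mathrm E\big[|U-\alpha-\beta t|^J\mid z,t\big]\le4\Xi^{-J}.$$
By (4) and Taylor's theorem,
$$\Big|\mathrm E[wt^kF\mid z]-\sum_l\gamma_lH(u_l)\Big|\le4\lambda\Big(\frac{4e\lambda}\Xi\Big)^J\le\frac\eta3 .\tag{8}$$

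**Part (b): $H(u)$ is a bounded combination of values of $F$.** Let $u\in\Omega$. By (7), each $t$ in (6) has $|t-4/5|\le4/5-c/2$, and so $|t|\le2$. Put $b_i=1-z_i\mu_i\in[3/4,5/4]$. Then
$$|m_i(t)|=|1-tb_i|\le\Big(1-\frac{4b_i}5\Big)+b_i\Big|t-\frac45\Big|\le1-\frac{3c}8 .$$

For complex $\xi$ with $|\xi|=\Xi$, write $\sigma_i=\xi g_i$ and $m=m(t)$. Using $e^{\sigma_ix_i}=\cosh\sigma_i+x_i\sinh\sigma_i$, we obtain
$$\Pi_m(x)\,e^{\xi(U-\alpha-\beta t)}=Z\cdot\Pi_{\tilde m}(x),$$
where
$$Z=\prod_ie^{-\sigma_im_i}(\cosh\sigma_i+m_i\sinh\sigma_i),\qquad\tilde m_i=m_i+\frac{(1-m_i^2)\sinh\sigma_i}{\cosh\sigma_i+m_i\sinh\sigma_i}.$$
Each factor of $Z$ equals $1+(1-m_i^2)\sigma_i^2/2+O(|\sigma_i|^3)$, and so has modulus at most $e^{2|\sigma_i|^2}$. Thus $|Z|\le e^2$. Also $|\tilde m_i-m_i|\le3/\sqrt{n'}$, so $|\tilde m_i|\le1$ and $|F(\tilde m)|\le1$.

We have $\sum_{j\ge0}M_j(t)\xi^j=ZF(\tilde m)$. By Cauchy's formula, $M_j(t)$ is the average of $\xi^{-j}ZF(\tilde m)$ over the circle $|\xi|=\Xi$. Substituting in (6),
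$$H(u)=\frac1\beta\int_{-\Delta}^\Delta\ \operatorname*{avg}_{|\xi|=\Xi}\Big[\Big(\sum_{j<J}K^{(j)}(\omega)\xi^{-j}\Big)\,Z\;t^kF(\tilde m)\Big]d\omega .$$
This is the integral of $t^kF(\tilde m)$ against a complex measure $\nu_{z,u}$ on pairs $(t,\tilde m)$. By (4), its total variation is at most
$$\frac{e^2}\beta\sum_{j<J}(\lambda/\Xi)^j\le10.$$
Consequently $|H|\le10\cdot2^k$ on $\Omega$.

The total mass of $\nu_{z,u}$ is given by (6) with $F=1$ and $k=0$. The term $j=0$ equals $1/\beta$, and the other terms sum to $O(\lambda/\Xi)$. So the mass is within $1/20$ of 1.

**Part (c): extrapolation.** We use Hermite's remainder formula [7]. If $\Phi$ is analytic on a neighborhood of the closed unit disc, then its Lagrange interpolant at $\zeta_0,\dots,\zeta_J$ has error
$$\Phi(\zeta_*)-\sum_l\gamma_l\Phi(\zeta_l)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\Phi(\zeta)}{\zeta-\zeta_*}\prod_l\frac{\zeta_*-\zeta_l}{\zeta-\zeta_l}\,d\zeta .$$
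Since $0\le\zeta_l<\zeta_*<1$, each factor of the product has modulus at most $(\zeta_*-\zeta_l)/(1-\zeta_l)\le\zeta_*$. Take $\Phi=H\circ\varphi$. For a sufficiently large constant $C$ in the definition of $J$,
$$\Big|H(1)-\sum_l\gamma_lH(u_l)\Big|\le\frac{10\cdot2^k\,\zeta_*^{J+1}}{1-\zeta_*}\le\frac{2^k\eta}3 .\tag{9}$$

**Part (d): the measure.** Let $\nu=\sum_{z\text{ typical}}\mathcal D(z)\,\nu_{z,1}$. Claim (b) of the lemma follows from Part (b). Claim (c) follows from (8), (9) and the bound for atypical $z$.

For claim (a), set $u=1$ in (6). Then
$$t-1=\frac{1+\omega-\alpha-\beta}\beta=\frac{1+\omega-\langle g,\mu\rangle}\beta .$$
The unknown offset $\alpha$ has canceled from the numerator, so $|t-1|\le2\Delta/\beta\le2.1\Delta$. Finally,
$$|\tilde m_i-\mu_i|\le\frac54|t-1|+\frac3{\sqrt{n'}}\le3\Delta=\rho .\qquad∎$$

## B Proof of Lemma 4

All vectors in this proof are restricted to $R$. Let $\iota=\kappa c^2/8$.

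For each fixed $z$, Hoeffding's inequality gives $\Pr_\mu[|\langle\mu,z\rangle|>\iota n']\le e^{-\Omega(n')}$. Similarly, $\|\mu\|_2^2\ge0.3c^2n'$ except with probability $e^{-\Omega(n')}$. Average the first bound over $z$ and apply Markov's inequality. With probability at least $1-e^{-\sqrt n}$ over $\mu$,
$$\|\mu\|_2^2\ge0.3c^2n'\qquad\text{and}\qquad\Pr_{z\sim\mathcal D}\big[|\langle\mu,z\rangle|>\iota n'\big]\le e^{-\sqrt n}.\tag{10}$$
Fix such a $\mu$.

Let $q=\lceil(12/(c\iota))^2\rceil$, a constant, and divide the examples into blocks of size $2q$. In each block, let $\bar x$ and $\bar x'$ be the averages of the two halves, and form
$$v=\frac{(1-c)\bar x'-(1-2c)\bar x}c .$$
Clip each coordinate of $v$ to $[-c,c]$. Then list $g=v/b$ for every integer $b\in[c^2n'/4,\,n']$. Each such $g$ is a gauge.

With probability $(cq)^{-2q}$, the rates in the first half of a block all lie within $1/q$ of $c$, and those in the second half all lie within $1/q$ of $2c$. Condition on this event. If the rates were exactly $c$ and $2c$, the unclipped $v$ would have mean $\mu$. So each unclipped coordinate has bias at most $4/(cq)$ and variance at most $2/(c^2q)$. Clipping cannot increase the error, and hence
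$$\mathrm E|v_i-\mu_i|\le\frac6{c\sqrt q}\le\frac\iota2 .$$
By Markov's inequality, $\|v-\mu\|_1\le\iota n'$ with conditional probability at least $1/2$. Each block therefore achieves this with constant probability. One of $O(\log(1/\delta'))$ blocks does so except with probability $\delta'$.

For that block, (10) gives $0.29c^2n'\le\langle v,\mu\rangle\le c^2n'$. So $b=\lfloor\langle v,\mu\rangle\rfloor$ is among the integers tried, and $g=v/b$ satisfies $|\langle g,\mu\rangle-1|\le1/b\le\Delta$. Whenever $|\langle\mu,z\rangle|\le\iota n'$, we also have
$$|\langle g,z\rangle|\le\frac{2\iota n'}b\le\frac{8\iota}{c^2}=\kappa .$$
By (10), this gauge is good. ∎
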